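# Semi-Markov control models with average costs and no geometric ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-explosive semi-Markov control models on Borel spaces, with compact control sets and a strongly continuous transition law. The mean holding times need not be bounded, or bounded away from zero. We assume that each stationary policy, taken separately, is regular and that the model is weakly communicating. We show that (i) the average cost optimality equation is solvable for every cost that is lower semicontinuous in the control and dominated by a given weight, and (ii) all these costs admit optimal stationary policies with constant average cost if and only if the model is tight. In that case there are policies that are strong optimal uniformly over bounded stopping times, and also sample-path optimal. The results apply to a replacement model with null recurrent embedded chains.

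*2020 Mathematics Subject Classification*: 90C40, 93E20.

*Key words and phrases*: semi-Markov control models, average cost, optimality equation, regular Markov chains, sample-path optimality.

## 1. Introduction

We study semi-Markov control models (SMCMs) on Borel spaces under the ratio average cost (AC) criterion. The control sets are compact, the transition law is strongly continuous, and the costs may be unbounded above and below. For such models, Luque-Vásquez and Hernández-Lerma [16, Theorem 3.5] solved the AC optimality equation (ACOE) and obtained a strong AC-optimal stationary policy. They assumed mean holding times between two positive constants, a geometric drift inequality, and minorization and irreducibility measures common to all stationary policies.

Our main result (Theorem 3.6) replaces these hypotheses by non-explosion, regularity of each stationary policy, and weak communication. It solves the ACOE, and it determines exactly when every admissible cost has an optimal stationary policy with constant average cost.

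The theorem of [16] has been extended several times. Jaśkiewicz [12, 13] works with a geometric drift towards a common small set. Vega-Amaya and Luque-Vásquez [21] allow unbounded mean holding times and study sample-path optimality. Vega-Amaya [20] derives the ACOE from a contraction argument, and Wei and Guo [22] obtain optimal policies from two optimality inequalities. These works retain a geometric drift inequality. For Markov control models there is also a theory whose hypotheses concern one particular cost, such as near-monotonicity or bounds on relative discounted values [1, 8, 23]. It neither contains our result nor is contained in it.

The closest antecedents without geometric drift concern denumerable state spaces. Federgruen, Hordijk and Tijms [7] assume recurrence to a finite set, uniformly in the policy (see also [18]). Cavazos-Cadena [4] gives necessary conditions for the ACOE, and Cavazos-Cadena and Hernández-Lerma [5] prove that ten stability conditions are equivalent for irreducible models.

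Theorem 3.6 goes beyond the Borel space results just described in three respects.

(a) No rate of ergodicity and no minorization are assumed. The embedded chains need not be irreducible or have invariant probability measures (Section 7). For the ACOE it suffices that each stationary policy satisfy the Foster inequality used by Glynn and Meyn [10] for Poisson's equation. The petite set, the constants and the Foster function may depend on the policy, provided that this function lies in a fixed weighted space (Proposition 3.7).

(b) Under our hypotheses the ACOE can be solvable although no stationary policy is optimal (Example 7.2). We identify the missing property, tightness, and prove that it is both necessary and sufficient.

(c) In a tight model we obtain strong optimality uniformly over policies, initial states and bounded stopping times. We also obtain sample-path optimality, with no additional moment condition.

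We prove the theorem by first solving the ACOE outside a suitable set. What remains is a problem for bounded functions, for which we establish an oscillation bound. Several ingredients come from elsewhere. Regularity is adapted from [17, Chapter 14], and communication from [2]. Pairs of optimality inequalities are used in [22]. The covering argument in Section 6 is of the kind used in [15]. The necessity of tightness rests on Simons' inequality [19]; an analogous link between attainment and continuity is known for risk measures [14].

Section 2 describes the model and Section 3 states the results. Sections 4 and 5 contain the preliminary estimates and the solution of the ACOE. The proofs are completed in Section 6, and Section 7 gives two examples.

*Terminology and notation.* Sets and functions are Borel measurable. We write $I_Y$ for the indicator of $Y$, and $t^{\pm}:=\max(\pm t,0)$. Given $v:X\to[1,\infty)$, $L_v^\infty$ is the space of functions $u$ on $X$ with $\|u\|_v:=\sup|u|/v<\infty$. A sequence of sets is *vanishing* if it decreases to the empty set.

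## 2. The semi-Markov control model

We use the model of [16, §2]. The state space $X$ and the control set $A$ are Borel spaces. The sets $A(x)$ of admissible controls are nonempty, and $\mathbf K:=\{(x,a):a\in A(x)\}$ is Borel. If $a$ is chosen at $x$, the next state has law $Q(\cdot\,|\,x,a)$, the sojourn time has finite mean $\tau(x,a)$, and the expected cost of the stage is $C(x,a)$. For a lump cost $D$ and a cost rate $d$, one has $C=D+\tau d$.

Let $x_n$ and $a_n$ be the state and the control at the $n$th decision time $T_n$, with $T_0=0$. The class $\Pi$ consists of all randomized history-dependent policies. The class $\mathbf F$ of stationary policies consists of the maps $f:X\to A$ with $f(x)\in A(x)$. A policy $\pi$ and an initial state $x$ determine a probability $P_x^\pi$, with expectation $E_x^\pi$.

For $u$ on $X$ and $g$ on $\mathbf K$, put
$$Qu(x,a):=\int u(y)\,Q(dy\,|\,x,a),\qquad g_f(x):=g(x,f(x)),\qquad S_ng:=\sum_{k<n}g(x_k,a_k),$$
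and $Q_fu:=(Qu)_f$. Functions on $X$ are also regarded as functions on $\mathbf K$, and $\min_a$ means the minimum over $A(x)$.

Stopping times are integer valued and refer to the histories up to the decision times. Thus $E_x^\pi T_\sigma=E_x^\pi S_\sigma\tau$. We often use the following form of Dynkin's formula. If $\sigma$ is a bounded stopping time, $u,g,g'\ge0$, and $g+Qu\le u+g'$ at $(x_k,a_k)$ for all $k<\sigma$, then
$$E_x^\pi[S_\sigma g+u(x_\sigma)]\le u(x)+E_x^\pi S_\sigma g'.\tag{1}$$

**Definition 2.1.** The *expected average cost* is
$$J(\pi,x):=\limsup_{n\to\infty}E_x^\pi S_nC/E_x^\pi T_n.$$
A policy $f$ is *AC-optimal* if $J(f,x)\le J(\pi,x)$ for all $\pi$ and $x$. It is *strong AC-optimal* if $J(f,x)\le\liminf_nE_x^\pi S_nC/E_x^\pi T_n$ for all $\pi$ and $x$.

## 3. The optimality conditions and main result

Fix a weight $w:\mathbf K\to(0,\infty)$ for the costs and a weight $v:X\to[1,\infty)$ for the solutions of the ACOE.

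**Assumption 3.1.** For each $x\in X$:

(a) $A(x)$ is compact.

(b) $Qu(x,\cdot)$ is continuous for every bounded $u$, and $Qv(x,\cdot)$ is finite and continuous.

(c) $\tau(x,\cdot)$ and $w(x,\cdot)$ are continuous, and $0<\tau\le w$.

(d) $S_n\tau\to\infty$ $P_x^f$-a.s. for every $f\in\mathbf F$.

Part (d) excludes explosion. A cost $C$ is *admissible* if each $C(x,\cdot)$ is lower semicontinuous (l.s.c.) and $\|C\|_w:=\sup|C|/w<\infty$.

For $Y\subset X$, let $\sigma_Y:=\inf\{k\ge0:x_k\notin Y\}$ be the exit time from $Y$, and let
$$G_f^Y(x):=E_x^fS_{\sigma_Y}w.$$
A set $Z$ is *$f$-absorbing* if it is nonempty and $Q_fI_Z=1$ on $Z$.

**Assumption 3.2** (regularity). For each $f\in\mathbf F$ and each vanishing sequence $\{Y_n\}$, there is an $n$ such that $G_f^{Y_n}\in L_v^\infty$.

Both $n$ and the norm of $G_f^{Y_n}$ may depend on $f$.

**Assumption 3.3** (weak communication). If $Z$ is $f$-absorbing for some $f\in\mathbf F$, then for each $x$ there are $\pi\in\Pi$ and $k\geq0$ with $P_x^\pi(x_k\in Z)>0$.

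Under these assumptions $E_x^\pi S_nw<\infty$ and $E_x^\pi T_n\to\infty$ for every policy (Lemmas 4.2 and 4.5). For bounded $\varphi$ on $X$, put
$$m(\varphi\,|\,f,x):=\liminf_{n\to\infty}E_x^fS_n(w\varphi)/E_x^fT_n.$$

**Definition 3.4.** The model is *tight* if $\sup_{f,x}m(I_{Y_n}|f,x)\to0$ for every vanishing sequence $\{Y_n\}$.

**Definition 3.5.** Let $f\in\mathbf F$ and $j\in\mathbb R$.

(a) $f$ is *uniformly strong AC-optimal with value $j$* if $E_x^\pi S_n(|C|+\tau)$ is always finite and, for each $\varepsilon>0$, there is a constant $L$ such that
$$E_x^\pi S_\sigma C\ge(j-\varepsilon)E_x^\pi T_\sigma-Lv(x),\tag{2}$$
$$E_x^fS_\sigma C\le(j+\varepsilon)E_x^fT_\sigma+Lv(x)\tag{3}$$
for all $\pi\in\Pi$, $x\in X$ and bounded stopping times $\sigma$.

(b) $f$ is *sample-path AC-optimal with value $j$* if, for all $\pi$ and $x$,
$$\lim_n\frac{S_nC}{S_n\tau}=j\quad P_x^f\text{-a.s.},\qquad\limsup_n\frac{S_nC}{S_n\tau}\ge j\quad P_x^\pi\text{-a.s.}\tag{4}$$

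The ratios in (4) are formed with the mean costs and mean holding times of the visited pairs. We make no claim about their lower limit under an arbitrary policy; compare the counterexample in [6].

The following condition will serve as a test for tightness.

**(N)** There are no $f\in\mathbf F$ and $u\in L_v^\infty$ such that $u+\tau_f\le Q_fu$ on $X$.

Condition (N) holds if for each $f$ there is a state $x$ such that all $E_x^fv(x_n)$ are finite and
$$\liminf_nE_x^fv(x_n)/E_x^fT_n=0.\tag{5}$$
Indeed, $u+\tau_f\le Q_fu$ would give $u(x)+E_x^fT_n\le\|u\|_vE_x^fv(x_n)$.

**Theorem 3.6.** *Suppose that Assumptions 3.1–3.3 hold.*

(a) *There is a constant $\kappa$ such that, for every admissible $C$, there exist $j\in\mathbb R$, $h\in L_v^\infty$ and $f\in\mathbf F$ with $|j|+\|h\|_v\le\kappa\|C\|_w$ that satisfy the ACOE*
$$h=\min_a\{C-j\tau+Qh\}=C_f-j\tau_f+Q_fh\quad\text{on }X.\tag{6}$$

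(b) *The following statements are equivalent.*

- (b1) *The model is tight.*
- (b2) *Every admissible cost has an AC-optimal stationary policy whose average cost does not depend on the initial state.*
- (b3) *For every admissible cost, $(j,h,f)$ in* (a) *can be chosen so that $J(f,\cdot)\equiv j$ and $f$ is strong, uniformly strong and sample-path AC-optimal with value $j$.*

(c) *Condition* (N) *implies* (b1)–(b3).

The next two propositions give a criterion for Assumptions 3.2 and 3.3 and show that, under (N), these assumptions cannot be weakened. Recall that a set is *petite* for $Q_f$ if $\sum_kp_kQ_f^k(x,\cdot)\ge\nu(\cdot)$ for all $x$ in the set, for some probability distribution $\{p_k\}$ and some nonzero measure $\nu$.

**Proposition 3.7.** *Let Assumption 3.1 hold. Suppose that for each $f\in\mathbf F$ there are a nonnegative $V_f\in L_v^\infty$, a constant $b_f\geq0$ and a set $B_f$, petite for $Q_f$, such that*
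$$w_f+Q_fV_f\le V_f+b_fI_{B_f}.\tag{7}$$
*Then Assumptions 3.2 and 3.3 hold.*

**Proposition 3.8.** *Let Assumption 3.1 and* (N) *hold. Suppose that for every admissible cost,* (6) *has a solution $(j,h,f)$ with $h\in L_v^\infty$ and with $f$ uniformly strong AC-optimal with value $j$. Then Assumptions 3.2 and 3.3 hold.*

**Remark 3.9.** Theorem 3.6 contains [16, Theorem 3.5]. Besides compactness and continuity, it is assumed there that $|C|\le\gamma v$, that $0<\inf\tau\le\sup\tau\le M$, and that
$$Q_f(x,\cdot)\ge\phi_f(x)\nu(\cdot),\qquad Q_fv\le\alpha v+\phi_f\,\nu(v).$$
Here $0<\alpha<1$, $0\le\phi_f\le1$, and $\nu$ is a probability measure with $\nu(v):=\int v\,d\nu<\infty$. Take $w:=Mv$. Then (7) holds with
$$V_f:=\frac{2Mv}{1-\alpha},\qquad B_f:=\Big\{\phi_f\ge\frac{1-\alpha}{2\nu(v)}\Big\}.$$
Moreover, (5) holds because $E_x^fv(x_n)$ is bounded in $n$. Hence (a) and (b3) apply, and Assumptions 3.2(c) and 3.3 of [16] have not been used. The hypotheses (B) and (GE) of [13] are covered in the same way.

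## 4. Preliminary results

Assumption 3.1 is in force from now on. We use two known facts.

**(F1)** If $g:\mathbf K\to\mathbb R$ is l.s.c. in $a$, then $\min_ag=g_f$ for some $f\in\mathbf F$ [3, Corollary 1].

**(F2)** If $u\in L_v^\infty$, then $Qu(x,\cdot)$ is continuous. If $\{u_n\}$ is bounded in $L_v^\infty$ and $a^n\to a$ in $A(x)$, then $\liminf_nQu_n(x,a^n)\ge Q(\liminf_nu_n)(x,a)$ [11, Lemma 8.3.7].

**Lemma 4.1.** *Let $\{u_n\}$ be bounded in $L_v^\infty$, with upper and lower limits $\overline u$ and $\underline u$. Let $g$ be l.s.c. in $a$, and let $g_n(x,\cdot)\to g(x,\cdot)$ uniformly for each $x$.*

(a) *If $u_n\le g_n+Qu_n$ on $\mathbf K$ for all $n$, then $\overline u\le g+Q\overline u$ on $\mathbf K$.*

(b) *If $u_n\ge\inf_a\{g_n+Qu_n\}$ for all $n$, then $\underline u\ge g_f+Q_f\underline u$ for some $f\in\mathbf F$.*

(c) *If $u_n\downarrow u$, then $\min_a\{g+Qu_n\}\downarrow\min_a\{g+Qu\}$.*

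*Proof.* Part (a) is Fatou's lemma, and (c) follows by interchanging two infima. For (b), fix $x$ and let $a^n$ attain the infimum within $1/n$. Along a subsequence, $u_n(x)\to\underline u(x)$ and $a^n\to a$. By (F2), $\underline u(x)\ge g(x,a)+Q\underline u(x,a)$. Now apply (F1). ∎

**Lemma 4.2.** *For all $\pi$ and $x$, $S_n\tau\to\infty$ $P_x^\pi$-a.s. Hence $E_x^\pi T_n\to\infty$.*

*Proof.* Let $\eta_0:=1$ and $\eta_{n+1}:=\max_ae^{-\tau}Q\eta_n$. Then $E_x^\pi\exp(-S_n\tau)\le\eta_n(x)$, and $\eta_n$ decreases to a limit $\eta$. By Dini's theorem and (F1), $\eta=e^{-\tau_f}Q_f\eta$ for some $f$. Therefore $\eta(x)\le E_x^f\exp(-S_n\tau)\to0$. ∎

Until the end of the proof of Theorem 3.6, we also impose Assumptions 3.2 and 3.3.

**Lemma 4.3.** *Let $f\in\mathbf F$ and let $u$ be bounded.*

(a) *Suppose that $G_f^Y$ is finite, that $u\le\delta w_f+Q_fu$ on $Y$ with $\delta\ge0$, and that $u\le t$ outside $Y$. Then $u\le t+\delta G_f^Y$.*

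(b) *If $u\le Q_fu$ on $X$, then $u$ attains its supremum, and the set of maximizers is $f$-absorbing.*

*Proof.* (a) Since $\tau\le w$, Assumption 3.1(d) gives $\sigma_Y<\infty$ a.s. Let $n\to\infty$ in
$$u(x)\le\delta G_f^Y(x)+E_x^fu(x_{\sigma_Y\wedge n}).$$

(b) If the supremum were not attained, the sets $Y_n:=\{u>\sup u-1/n\}$ would be vanishing. Assumption 3.2 and part (a), with $\delta=0$, would then give $u\le\sup u-1/n$ for some $n$, which is absurd. The last assertion follows directly from $u\le Q_fu$. ∎

We next show that regularity is automatically uniform in the policy.

**Lemma 4.4.** *For each vanishing sequence $\{Y_n\}$ there is an $n$ with $\sup_f\|G_f^{Y_n}\|_v<\infty$.*

*Proof.* Suppose not, and put $n_1:=1$. Given $n_i$, choose $f_i$ and $z_i$ with $G_{f_i}^{Y_{n_i}}(z_i)>iv(z_i)$. As $l\to\infty$, the sets $Y_{n_i}\setminus Y_l$ increase to $Y_{n_i}$. By monotone convergence there is $n_{i+1}>n_i$ such that
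$$G_{f_i}^{Z_i}(z_i)>iv(z_i),\qquad\text{where }Z_i:=Y_{n_i}\setminus Y_{n_{i+1}}.$$
The sets $Z_i$ are disjoint, so some $f\in\mathbf F$ agrees with $f_i$ on $Z_i$ for every $i$. Whenever $n_i\ge n$,
$$G_f^{Y_n}(z_i)\ge G_f^{Z_i}(z_i)=G_{f_i}^{Z_i}(z_i)>iv(z_i).$$
This contradicts Assumption 3.2 for $f$. ∎

**Lemma 4.5.** *There are a set $B$ and constants $r,b\ge1$ such that $V:=\sup_fG_f^{B^c}$ belongs to $L_v^\infty$ and*
$$v\le r\ \text{ and }\ V=0\ \text{ on }B,\qquad I_B\le r\tau,\qquad w+QV\le V+bI_B\ \text{ on }\mathbf K.\tag{8}$$
*Moreover:*

(a) *$E_x^\pi[S_nw+V(x_n)]\le V(x)+b\min\{n,\,rE_x^\pi T_n\}$ for all $\pi$, $x$ and $n$.*

(b) *If $u\in L_v^\infty$ is bounded above and $u+tI_B\le Q_fu$ for some $f\in\mathbf F$, then $t\le0$.*

*Proof.* The function $\ell:=\max\{v,\max_aw,\max_aQv,\max_a1/\tau\}$ is finite. By Lemma 4.4 there is an integer $r\geq 1$ such that, with $B:=\{\ell\le r\}$, we have $L:=\sup_f\|G_f^{B^c}\|_v<\infty$.

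Let $V_n\geq0$ be the bounded fixed point of the contraction
$$u\mapsto I_{B^c}\max_a\{w\wedge n+(1-1/n)Qu\}.$$
Iterating along a maximizer $f$ gives $V_n\le G_f^{B^c}\le V$. The $V_n$ increase to a measurable function $V'\le V$, and $w+QV'\le V'$ outside $B$. By (1), $G_f^{B^c}\le V'$ for every $f$. Thus $V=V'$, and (8) holds with $b:=r+Lr$.

Part (a) follows from (1) and (8). For (b), note that under $f$ the set $B$ is reached a.s. from every state, and so is visited infinitely often. If $t>0$, then (1), applied to $\sup u-u$, bounds $tE_x^fS_nI_B$ uniformly in $n$. This is impossible. ∎

## 5. The associated bounded problem

Fix $B,r,b,V$ as in Lemma 4.5. Let $\mathcal G$ be the class of functions $g$ on $\mathbf K$ that are l.s.c. in $a$ and satisfy
$$|g|\le2V+bI_B\ \text{ on }\mathbf K,\qquad\min_ag=0\ \text{ outside }B.$$
We first solve an optimality equation for costs in $\mathcal G$, and then reduce the ACOE to it. The main estimate is the following.

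**Lemma 5.1.** *There is a constant $\kappa_0$ such that $\sup u-\inf u\le\kappa_0$ whenever $u$ is bounded and $|u-\min_a\{g+Qu\}|\le bI_B$ for some $g\in\mathcal G$.*

*Proof.* Such a $u$ satisfies $u\le2V+2b+Qu$ on $\mathbf K$. If $f'$ minimizes $g$ and $f$ minimizes $g+Qu$, then also
$$u\le2bI_B+Q_{f'}u,\qquad u\ge-2bI_B+Q_fu.$$
Suppose there are such functions $u_n$ whose oscillations $M_n$ tend to infinity. Put $y_n:=(u_n-\inf u_n)/M_n$ and $\delta_n:=2br/M_n$. Then $y_n$ has infimum $0$ and supremum $1$, and there are $f_n,f_n'\in\mathbf F$ with
$$y_n\le(2V+2b)/M_n+Qy_n\quad\text{on }\mathbf K,\tag{9}$$
$$-\delta_nI_Bw_{f_n}+Q_{f_n}y_n\le y_n\le\delta_nI_Bw_{f_n'}+Q_{f_n'}y_n.\tag{10}$$

*Step 1: a dominating kernel.* Take a dense sequence in $A$. By (F1), choose $e_i\in\mathbf F$ minimizing the distance to its $i$th term. Then $\{e_i(x)\}$ is dense in $A(x)$. Put $\Lambda:=\sum_{i\geq1}2^{-i}Q_{e_i}$. By strong continuity, $Q(\cdot\,|\,x,a)\ll\Lambda(x,\cdot)$ for all $a\in A(x)$. By induction, the law of $x_k$ under any $P_x^\pi$ is absolutely continuous with respect to $\Lambda^k(x,\cdot)$.

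*Step 2: a subsequence of $\{y_n\}$ converges pointwise to a constant.* By (9) and Lemma 4.1(a), $\overline y:=\limsup_ny_n$ satisfies $\overline y\le Q\overline y$. By Lemma 4.3(b), it attains its supremum $\alpha$ at some state $z$. Pass to a subsequence with $y_n(z)\to\alpha$. Along this and every further subsequence, $(y_n-\alpha)^+\to0$ pointwise.

Suppose that $y_n(x)\to\alpha$ along a subsequence. By (9), $\liminf_nQ(y_n-\alpha)(x,a)\ge0$ along it, for every $a$. Since $|t|=2t^+-t$, we get $Q|y_n-\alpha|(x,a)\to0$, and hence $\Lambda|y_n-\alpha|(x)\to0$.

Consequently, if $y_n\to\alpha$ a.e. for a probability measure $\mu$, then $y_n\to\alpha$ in $L^1(\mu\Lambda)$, and so $\mu\Lambda$-a.e. along a further subsequence. Starting from the Dirac measure at $z$ and diagonalizing, we may assume that
$$y_n\to\alpha\quad\Lambda^k(z,\cdot)\text{-a.e. for every }k\ge0.$$

Let $\underline y$ be the lower limit of this subsequence. By (10) and Lemma 4.1(b), $\underline y\ge Q_f\underline y$ for some $f$. By Lemma 4.3(b), applied to $-\underline y$, the set $Z:=\{\underline y=\inf\underline y\}$ is $f$-absorbing. Assumption 3.3 and Step 1 give $\Lambda^k(z,Z)>0$ for some $k$. Therefore $\inf\underline y=\alpha$, and $y_n\to\alpha$ everywhere.

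*Step 3: a uniform bound.* The sets $Y_l:=\{\sup_{n\ge l}|y_n-\alpha|>1/4\}$ are vanishing. By Lemma 4.4 there are $l$ and $L$ such that $G_f^{Y_l}\le Lv$ for all $f$. For $n\ge l$, apply Lemma 4.3(a) to $y_n$ and to $-y_n$, using (10). This gives
$$|y_n-\alpha|\le1/4+\delta_nLv.$$
In particular, $|y_n-\alpha|\le1/4+\delta_nLr$ on $B$. The error terms in (10) vanish outside $B$, so Lemma 4.3(a), with $Y=B^c$ and $\delta=0$, extends this bound to $X$. For large $n$ the oscillation of $y_n$ is then less than $1$, a contradiction. ∎

**Lemma 5.2.** *For each $g\in\mathcal G$ there are $\rho\in\mathbb R$ and $u$ with $|u|\le3\kappa_0$ such that*
$$u+\rho I_B=\min_a\{g+Qu\}.$$

*Proof.* For $\theta>0$, the monotone operator $u\mapsto(1+\theta I_B)^{-1}\min_a\{g+Qu\}$ preserves the bound $|u|\le b/\theta$. By Lemma 4.1(c), its iterates starting from $b/\theta$ decrease to a fixed point $u_\theta$. As $|\theta u_\theta|\le b$, Lemma 5.1 shows that $u_\theta$ has oscillation at most $\kappa_0$.

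Fix a state $z$ and choose $\theta_n\downarrow0$ so that $\theta_nu_{\theta_n}(z)$ converges, say to $\rho$. Then $\theta_nu_{\theta_n}\to\rho$ uniformly. The functions $u_n:=u_{\theta_n}-u_{\theta_n}(z)$ are bounded by $\kappa_0$ and satisfy
$$u_n=\min_a\{g-\theta_nu_{\theta_n}I_B+Qu_n\}.$$
Let $Hu:=\min_a\{g-\rho I_B+Qu\}$. Lemma 4.1 gives $\overline u\le H\overline u$ and $H\underline u\le\underline u$. Also $\overline u-2\kappa_0\le\underline u$. Hence $H^n\underline u$ decreases and stays above $\overline u-2\kappa_0$. By Lemma 4.1(c), its limit is the required fixed point of $H$. ∎

**Lemma 5.3.** *There is a constant $\kappa_1$ such that, for every admissible $C$ with $\|C\|_w\le1$, the ACOE has a solution with*
$$|j|\le br,\qquad|h|\le\kappa_1(1+V).$$
*If $C\le0$, the solution can be chosen so that, in addition:*

(a) *$h\le\kappa_1+j^-V$.*

(b) *$h$ is bounded below, provided that $C\ge j\tau$ on $\{v>l\}$ for some $l$.*

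*Proof.* Put $\beta:=0$ if $C\le0$, and $\beta:=1$ otherwise. For $j\in\mathbb R$, let $p_j:=\beta+j^-$ and $q_j:=1+j^+$, so that $-q_jw\le C-j\tau\le p_jw$. Define
$$H_j\Psi:=I_{B^c}\min_a\{C-j\tau+Q\Psi\}.$$
By (8), $H_j$ preserves the bounds $-q_jV\le\Psi\le p_jV$. Hence $H_j^n(p_jV)$ decreases to a fixed point $\Psi_j$ that obeys these bounds.

Again by (8), $|\Psi-\Psi'|\le|j-j'|V$ implies $|H_j\Psi-H_{j'}\Psi'|\le|j-j'|V$. Since $|p_j-p_{j'}|\le|j-j'|$, we obtain
$$|\Psi_j-\Psi_{j'}|\le|j-j'|V.\tag{11}$$

The function $(C-j\tau+Q\Psi_j-\Psi_j)/(1+|j|)$ is bounded in absolute value by $w+QV+V$, and so it belongs to $\mathcal G$. Lemma 5.2 therefore yields $\rho_j$ and $h_j$ with
$$h_j+\rho_jI_B=\min_a\{C-j\tau+Qh_j\},\qquad|h_j-\Psi_j|\le3\kappa_0(1+|j|).\tag{12}$$
It remains to find a zero of $j\mapsto\rho_j$. Below, $f$ denotes a minimizer in (12) for the index $j$.

Let $\varepsilon:=|j-j'|$. By (11) and (12), $u:=h_{j'}-h_j-\varepsilon V$ is bounded above. By (12) and (8),
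$$u+(\rho_{j'}-\rho_j-\varepsilon b)I_B\le Q_fu.$$
Lemma 4.5(b) and symmetry give $|\rho_j-\rho_{j'}|\le b|j-j'|$.

For $j=br$ we have $C-j\tau\le w-bI_B\le V-QV$. Thus $u:=h_j-V$ satisfies $u+\rho_jI_B\le Q_fu$. It is bounded above because $p_j\le1$, and so $\rho_{br}\le0$.

For $j=-br$ we have $C-j\tau\ge QV-V$. Thus $u:=-h_j-V$ satisfies $u-\rho_jI_B\le Q_fu$. It is bounded above because $q_j=1$, and so $\rho_{-br}\ge0$.

Hence $\rho_j=0$ for some $j\in[-br,br]$. Take $h:=h_j$ and $\kappa_1:=(1+br)\max\{1,3\kappa_0\}$. The bound on $|h|$ and part (a) follow from (12) and the bounds on $\Psi_j$.

For (b), we may take $l\geq1$. Every iterate $H_j^n(p_jV)$ is at least $-q_jl\|V\|_v$ on $\{v\le l\}$. Since $C-j\tau\ge0$ elsewhere, induction on $n$ gives this bound on all of $X$. Thus $\Psi_j$, and with it $h$, is bounded below. ∎

## 6. Proof of Theorem 3.6

Part (a) follows from Lemma 5.3, scaling and (F1). For (b) and (c) we introduce two further properties.

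**(W)** $\sup_f\inf_xm(I_{Y_n}|f,x)\to0$ for every vanishing sequence $\{Y_n\}$.

**(U)** For every vanishing sequence $\{Y_n\}$ and every $\varepsilon>0$, there are $n$ and a nonnegative $U\in L_v^\infty$ such that $wI_{Y_n}+QU\le U+\varepsilon\tau$ on $\mathbf K$.

Clearly (b1) implies (W), and (b3) implies (b2). We shall show that each of (N) and (W) implies (U), that (U) implies (b1) and (b3), and that (b2) implies (W).

**Step 1: each of (N) and (W) implies (U).** Given $\{Y_n\}$ and $\varepsilon$, it suffices to find $n$ and $h\in L_v^\infty$ with
$$h\le\kappa_1+\varepsilon V,\qquad h\le-wI_{Y_n}+\varepsilon\tau+Qh.\tag{13}$$
Indeed, by (8), $U:=\kappa_1+\varepsilon V-h$ then satisfies the inequality in (U) with $\varepsilon(1+br)$ in place of $\varepsilon$.

*Assume* (N). Let $(j_n,h_n)$ be given by Lemma 5.3 for the cost $-wI_{Y_n}$. If $j_n\ge-\varepsilon$ for some $n$, then $h_n$ satisfies (13). Otherwise
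$$h_n\ge\min_a\{-wI_{Y_n}+\varepsilon\tau+Qh_n\}\quad\text{for all }n.$$
By Lemma 4.1(b), the function $u:=-\varepsilon^{-1}\liminf_nh_n$ then satisfies, for some $f$,
$$u+\tau_f\le Q_fu,\qquad|u|\le\varepsilon^{-1}\kappa_1(1+V).\tag{14}$$
This contradicts (N).

For use in Step 5, we note that *(U) always holds if every $A(x)$ is a singleton*. In that case $V=G_f^{B^c}$ for the only policy $f$. Writing $\sigma:=\sigma_{B^c}$, we get
$$E_x^fV(x_{\sigma\wedge n})=E_x^f\sum_{n\le k<\sigma}w_f(x_k)\to0.$$
A function $u$ as in (14) satisfies $u(x)\le E_x^fu(x_{\sigma\wedge n})$, and so is bounded above. Since $\tau\ge I_B/r$, this contradicts Lemma 4.5(b).

*Assume* (W). Enlarging the sets, we may suppose that $Y_n\supset\{v>n\}$ for all $n$. Fix $n$ with $\inf_xm(I_{Y_n}|f,x)\le\varepsilon$ for all $f$. For $l>n$, let $(j_l,h_l)$ be given by Lemma 5.3 for the cost $C_l:=-wI_{Y_n\setminus Y_l}$, and let $f_l$ be a minimizer.

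If $j_l<0$, then $h_l$ is bounded below by Lemma 5.3(b). Iterating the ACOE gives
$$E_x^{f_l}S_k(wI_{Y_n})\ge-j_lE_x^{f_l}T_k+\inf h_l-h_l(x).$$
Hence $m(I_{Y_n}|f_l,x)\ge-j_l$ for every $x$. It follows that $j_l\ge-\varepsilon$ in all cases. Therefore $h_l\le\kappa_1+\varepsilon V$ and $h_l\le C_l+\varepsilon\tau+Qh_l$. By Lemma 4.1(a), $h:=\limsup_lh_l$ satisfies (13).

**Step 2: (U) implies tightness and uniformly strong optimality.** With $n$ and $U$ as in (U), formula (1) gives
$$E_x^\pi[S_\sigma(wI_{Y_n})+U(x_\sigma)]\le U(x)+\varepsilon E_x^\pi T_\sigma\tag{15}$$
for every bounded stopping time $\sigma$. In particular, $m(I_{Y_n}|f,x)\le\varepsilon$ for all $f$ and $x$, which proves (b1).

Now take $Y_n:=\{v>n\}$ and $\varepsilon\le1/2$. On $Y_n$ we have $w+2QU\le2U$, so $G_f^{Y_n}\le2U$ for every $f$. The strong Markov property at $\sigma_{Y_n}$ gives
$$G_f^{B^c}\le G_f^{Y_n}+\sup_{y\notin Y_n}V(y),$$
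and hence $V\le2U+n\|V\|_v$.

By scaling, assume $\|C\|_w\le1$. Let $(j,h)$ be given by Lemma 5.3, and let $f$ be a minimizer. By (15),
$$E_x^\pi|h(x_\sigma)|\le\kappa_1\big(1+n\|V\|_v+2U(x)\big)+2\kappa_1\varepsilon E_x^\pi T_\sigma.$$
On the other hand, the ACOE yields
$$E_x^\pi S_\sigma C-jE_x^\pi T_\sigma\ge h(x)-E_x^\pi h(x_\sigma),$$
with equality for $\pi=f$. All the terms are finite by Lemma 4.5(a). Since $\varepsilon$ is arbitrarily small, (2) and (3) follow. Taking deterministic $\sigma$ and using Lemma 4.2, we see that
$$\lim_kE_x^fS_kC/E_x^fT_k=j\quad\text{for all }x,\tag{16}$$
and that $f$ is strong AC-optimal.

**Step 3: the second assertion in (4).** We keep (U) and the triplet $(j,h,f)$. Fix $\varepsilon>0$, put $c:=C-(j-3\varepsilon)\tau$, and choose $\gamma>0$ with $|c|\le\gamma w$. Apply (U) to $Y_n:=\{\max_aw>n\}$ with $\varepsilon/\gamma$, and put $c':=c-\gamma wI_{Y_n}$. Then $c'\le c$ and $c'\le\gamma n$. By (2) and (15), there is $L'$ such that
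$$E_x^\pi S_\sigma c'\ge\varepsilon E_x^\pi T_\sigma-L'v(x)$$
for all bounded stopping times $\sigma$.

For $t>0$, let $\zeta$ be the first $k$ with $S_kc'>t$. Since $S_{\zeta\wedge k}c'\le t+\gamma n$, the last inequality shows that $E_x^\pi S_\zeta\tau<\infty$. By Lemma 4.2, $\zeta<\infty$ a.s. As $t$ is arbitrary, $\sup_kS_kc=\infty$ a.s. Hence $\limsup_kS_kC/S_k\tau\ge j-3\varepsilon$ a.s., and we let $\varepsilon\downarrow0$.

**Step 4: the first assertion in (4).** Fix $\varepsilon>0$ and a sign. Put $c:=\pm(C_f-j\tau_f)-\varepsilon\tau_f$, and choose $\gamma>0$ with $|c|\le\gamma w_f$. Since $S_n\tau\to\infty$, it suffices to prove that
$$p(x):=P_x^f\big(\sup_nS_nc=\infty\big)=0\quad\text{for all }x.$$
The event is shift invariant. Thus $p=Q_fp$, and by Lévy's zero–one law $p(x_n)$ converges a.s. to the indicator of the event. Suppose that $p\not\equiv0$. Then $\sup p=1$, and by Lemma 4.3(b) the set $Z:=\{p=1\}$ is $f$-absorbing. Start the chain at $x\in Z$.

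Given $l\geq1$, call a time $k$ *bad* if $\sum_{i=k}^{k+s-1}c(x_i)<0$ for all $s=1,\dots,l$. Given the history up to $k$, this has probability $p_l(x_k)$, where $p_l(y):=P_y^f(0\text{ is bad})$. Note that $p_l\downarrow0$ on $Z$.

Add $\gamma w_f(x_k)$ to the term $c(x_k)$ at every bad time $k$. Each time then starts a block of at most $l$ consecutive times over which the modified terms have a nonnegative sum; at a bad time, the block has length one. Successive blocks starting from $0$ tile $\{0,\dots,n-1\}$, except for a final segment of length less than $l$. Taking expectations and writing $W_n:=E_x^fS_nw$, we obtain, for $n\geq l$,
$$E_x^fS_nc+\gamma E_x^fS_n(wp_l)\ge-\gamma(W_n-W_{n-l}).$$
Since $W_n\le V(x)+bn$, we have $W_n-W_{n-l}\le bl+1$ for infinitely many $n$. By (16), $E_x^fS_nc/E_x^fT_n\to-\varepsilon$. Therefore
$$\limsup_nE_x^fS_n(wp_l)/E_x^fT_n\ge\varepsilon/\gamma\quad\text{for every }l.\tag{17}$$

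However, for $\eta>0$ the sets $Y_l:=Z\cap\{p_l>\eta\}$ are vanishing, and $p_l\le\eta+I_{Y_l}$ on $Z$. By Lemma 4.5(a) and (15), the left side of (17) is at most $\eta(br+1)$ for some $l$. For small $\eta$ this is a contradiction. Thus (U) implies (b3).

**Step 5: (b2) implies (W).** We use Simons' inequality [19, Lemma 2]. Let $\{\xi_n\}$ be a uniformly bounded sequence of real functions on a set $\mathcal S$. Suppose that every series $\sum_n\lambda_n\xi_n$, with $\lambda_n\ge0$ and $\sum_n\lambda_n=1$, attains its supremum on $\mathcal S$. Then
$$\inf\Big\{\sup_{\mathcal S}\xi:\xi\in\operatorname{conv}\{\xi_n\}\Big\}\le\sup_{\mathcal S}\limsup_n\xi_n.\tag{18}$$

Call an $f$-absorbing set *indecomposable* if it does not contain two disjoint $f$-absorbing sets. Every $f$ has such a set. Otherwise, repeated splitting would produce disjoint $f$-absorbing sets $Z_1,Z_2,\dots$ The sets $Y_n:=\bigcup_{i\ge n}Z_i$ would be vanishing, with $G_f^{Y_n}=\infty$ on $Y_n$, contrary to Assumption 3.2.

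Let $\mathcal S$ be the set of pairs $(f,z)$ such that $z$ lies in an indecomposable $f$-absorbing set $Z$. For such a pair, consider the model with state space $Z$ and the single control $f(x)$ at $x$. It inherits Assumptions 3.1 and 3.2. It also satisfies Assumption 3.3: the states of $Z$ that cannot reach a given absorbing subset would otherwise form a second absorbing subset, disjoint from the first.

By the note in Step 1, this model satisfies (U). By Step 2 it is tight, and (16) shows that the lower limit defining $m(\varphi|f,z)$ is a limit for every bounded $\varphi$. Thus $m(\cdot\,|f,z)$ is a positive linear functional. Its norm is at most $br$, by Lemma 4.5(a) for the original model.

Let $\{Y_n\}$ be vanishing, and put $\xi_n(f,z):=m(I_{Y_n}|f,z)$. We have just seen that $\xi_n\downarrow0$ on $\mathcal S$. For weights $\lambda_n$ as above, put $\varphi:=\sum_n\lambda_nI_{Y_n}$. For the admissible cost $-w\varphi$,
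$$\sum_n\lambda_n\xi_n(f,z)=m(\varphi|f,z)=-J(f,z),\qquad(f,z)\in\mathcal S.$$
By (b2), this cost has an optimal policy $f^*$ with constant average cost. The series therefore attains its supremum at any pair $(f^*,z^*)\in\mathcal S$.

So (18) applies, and its right side is zero. A convex combination of $\xi_1,\dots,\xi_n$ dominates $\xi_n$, whence $\sup_{\mathcal S}\xi_n\to0$. Since every $f$ occurs in some pair of $\mathcal S$, (W) follows. This completes the proof of Theorem 3.6. ∎

In the two remaining proofs, Assumptions 3.2 and 3.3 are no longer imposed.

*Proof of Proposition 3.7.* Fix $f$, and let $\{p_k\}$ and $\nu$ be as in the definition of a petite set for $B_f$. Suppose that $\nu(Y^c)>0$. Choose $l$ and $\eta>0$ with $\nu(Y^c)-\sum_{k>l}p_k\ge\eta$. Then $P_y^f(\sigma_Y\le l)\ge\eta$ for $y\in B_f$. Hence
$$\eta\sum_kP_x^f(k<\sigma_Y,\ x_k\in B_f)\le\sum_kP_x^f(k<\sigma_Y\le k+l)\le l.$$
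By (1) and (7), $G_f^Y\le V_f+b_fl/\eta$. Every vanishing sequence eventually has $\nu(Y_n^c)>0$, so Assumption 3.2 holds.

If $Z$ is $f$-absorbing, then $G_f^Z=\infty$ on $Z$, and so $\nu(Z^c)=0$. Hence $\nu(Z)>0$ and $G_f^{Z^c}$ is finite. Thus $Z$ is reached under $f$ from every state. ∎

*Proof of Proposition 3.8.* Let $Z$ be $f'$-absorbing, and take the cost $\tau I_{Z^c}$. Inequality (2), with $\pi=f'$ and $x\in Z$, gives $j\le0$. If $Z$ could not be reached from some $x$, then (3) would give $E_x^fT_n\le\frac12E_x^fT_n+Lv(x)$ for all $n$, which is impossible. This proves Assumption 3.3.

Next, let $\{Y_n\}$ be vanishing, and put
$$d_n:=\inf\big\{\|u\|_v:\ u\in L_v^\infty,\ u\ge\min_a\{\tau I_{Y_n^c}+Qu\}\big\},\qquad\inf\emptyset:=\infty.$$
Then $d_n\to\infty$. Otherwise Lemma 4.1(b) would give $u\in L_v^\infty$ and $f$ with $u\ge\tau_f+Q_fu$, and $-u$ would violate (N).

Choose $n_1<n_2<\cdots$ with $d_{n_i}\ge4^i$. Let $(j,h)$ be the solution provided by the hypothesis for the cost
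$$C:=\tau\sum_{i\geq1}2^{-i}I_{Y_{n_i}^c}.$$
If $j\le0$, then $2^ih$ competes in the definition of $d_{n_i}$, so that $\|h\|_v\ge2^i$ for every $i$. Therefore $j>0$.

Take $i$ with $2^{-i}\le j/3$, and put $Y:=Y_{n_i}$. Then $C\le j\tau/3$ on $Y$. Applying (2) with $\varepsilon=j/3$ and $\sigma=\sigma_Y\wedge k$ gives $E_x^\pi T_\sigma\le3Lv(x)/j$. Finally, (2) for the cost $-w$ bounds $E_x^\pi S_\sigma w$ by a constant multiple of $E_x^\pi T_\sigma+v(x)$. Letting $k\to\infty$, we obtain Assumption 3.2. ∎

## 7. Examples: a replacement model and a model that is not tight

A device has wear level $x\in X:=[1,\infty)$ and is inspected after each shock. The control $a\in A(x):=[\alpha_0,\alpha_1]$, where $0<\alpha_0<\alpha_1$, is the maintenance level. With probability $s(x,a):=a/(x+a)$ the device is replaced; otherwise its wear increases by one. The wear of a new device has law
$$\nu_a:=\frac{(\alpha_1-a)\nu^0+(a-\alpha_0)\nu^1}{\alpha_1-\alpha_0},$$
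where $\nu^0$ and $\nu^1$ are arbitrary probability measures on $[1,2)$. Thus
$$Qu(x,a)=(1-s(x,a))\,u(x+1)+s(x,a)\int u\,d\nu_a.$$

Fix $0<q<\alpha_0$ and put
$$w(x,a):=x^{q-1},\qquad v(x):=\frac{\Gamma(x+q)}{\Gamma(x)\Gamma(1+q)}.$$
The function $v$ is increasing and of order $x^q$, and $v(1)=1$. Let $\tau$ be continuous in $a$, with $0<\tau\le w$.

For instance, shocks may become more frequent with wear, with $\tau=x^{-2}$. An operating cost rate proportional to the wear and a continuous replacement price $R(a)$ then give the admissible cost $C=\beta x\tau+R(a)s$.

**Proposition 7.1.** *The replacement model satisfies Assumptions 3.1–3.3 and* (N)*, so Theorem 3.6*(a) *and* (b3) *apply. No stationary policy has a geometrically ergodic embedded chain. If $\alpha_1\le1$, none has an invariant probability measure.*

*Proof.* Assumptions 3.1(a)–(c) are immediate. The probability of no replacement in $n$ steps is at most $\prod_{k<n}(x+k)/(x+k+\alpha_0)$, which tends to zero. So there are a.s. infinitely many replacements. For small $\eta>0$, each of them leads to $\{\min_a\tau\ge\eta\}$ with conditional probability at least $1/2$. This gives Assumption 3.1(d).

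Since $v(x+1)=v(x)(x+q)/x$,
$$(1-s(x,a))\,v(x+1)\le\frac{x+q}{x+\alpha_0}\,v(x).\tag{19}$$
Hence $cw+Qv\le v+v(2)s$ for some constant $c>0$. Given a vanishing sequence, take a term $Y$ with $\nu_a(Y)\le1/2$ for all $a$. At each step the chain leaves $Y$ with probability at least $s/2$, so $E_x^fS_{\sigma_Y}s\le2$. By (1), $G_f^Y\le(v+2v(2))/c$, which proves Assumption 3.2.

If $Z$ is $f$-absorbing, $y\in Z$ and $a=f(y)$, then $\nu_a(Z)=1$. Thus $Q(Z|x,a)>0$ for every $x$, which proves Assumption 3.3.

Suppose that $u\in L_v^\infty$ and $u+\tau_f\le Q_fu$. Stop at the first replacement or at time $n$, whichever comes first. By (19),
$$u(x)\le\|u\|_v\Big[v(2)+v(x)\prod_{k<n}\frac{x+k+q}{x+k+\alpha_0}\Big].$$
The product tends to zero, so $u$ is bounded above. Then $u(x)+E_x^fT_n\le\sup u$ for all $n$, which is impossible. Hence (N) holds.

Finally, let $\mu$ be an invariant probability measure for $Q_f$. Then $\mu([1,2))=\int s_f\,d\mu>0$, and
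$$\mu([n+1,n+2))\ge\mu([1,2))\prod_{k=1}^n\frac{k}{k+\alpha_1}\ge c'n^{-\alpha_1}$$
for some $c'>0$. This is impossible if $\alpha_1\le1$. In every case it rules out geometric convergence in total variation, because $Q_f^n(1,\cdot)$ is carried by $[1,n+1]$. ∎

The hypotheses of [16] and [13] imply geometric ergodicity, so they fail here for every choice of weight. Irreducibility can fail as well. Let $\nu^0$ and $\nu^1$ be the Dirac measures at $1$ and $3/2$, and use $\alpha_0$ at the integers and $\alpha_1$ elsewhere. Then $\{1,2,\dots\}$ and $\{3/2,5/2,\dots\}$ are disjoint absorbing sets.

Our last example, in the spirit of Fisher and Ross [9], shows that tightness does not follow from Assumptions 3.1–3.3.

**Example 7.2.** Let $X=\{1,2,\dots\}$, $A(x)=\{0,1\}$ and $\tau\equiv1$. Control $0$ costs nothing and leads from $x$ to $x+1$ or to $1$, with probability $1/2$ each. Control $1$ costs $2-2^x$ and leads to $1$. Take $w(x,0):=1$ and $w(x,1)=v(x):=2^x$.

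Assumption 3.1 is clear. For every $f$ we have $G_f^{X\setminus\{1\}}(x)\le2+2^x$, and state $1$ belongs to every absorbing set. Hence Assumptions 3.2 and 3.3 hold, and the ACOE is solvable for every admissible cost.

Let $y$ be the smallest state at which $f$ uses control $1$. A cycle from state $1$ has mean length $2-2^{1-y}$ and mean cost $2^{1-y}(2-2^y)$. Therefore
$$J(f,1)=-1+\frac1{2^y-1}.$$
If $f$ never uses control $1$, then $J(f,1)=0$. The infimum $-1$ over $\mathbf F$ is not attained, so no stationary policy is AC-optimal. By Theorem 3.6(b), the model is not tight.
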